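\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cut}[1]{\|#1\|_{\infty\to1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Bin}{Bin}

\title{Community Detection for Contextual-LSBM: Optimal Tail Probabilities of the Misclassification Rate and an Efficient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
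In the Contextual Labeled Stochastic Block Model (CLSBM), one observes a labeled network together with Gaussian node attributes. Jin, Zhang and Zhang bounded from below the expected number of nodes that any algorithm misclassifies in this model. We determine the optimal tail probabilities of this number. Let $J$ be the Chernoff information of one node. For $m=o(n)$ above the scale $ne^{-J}$, and typical community sizes, the smallest possible probability of making at least $m$ errors is $\exp\{-(1+o(1))m(J-\log(n/m))\}$. Below that scale, the largest possible probability of making fewer than $m$ errors is $\exp\{-ne^{-(1+o(1))J}\}$. We identify $J$ for known and for unknown attribute centers, in every dimension. Under bounded ratios of the label probabilities, one polynomial-time algorithm attains the upper-tail exponent for all $m$ simultaneously, and hence also the optimal expected error. The lower bounds need neither bounded ratios nor bounded centers.
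\end{abstract}

\section{Introduction}

Community detection asks for a hidden partition of $n$ nodes, given noisy information about their interactions. Its standard benchmark is the Stochastic Block Model (SBM). In the labeled SBM (LSBM), each pair of nodes carries one of several labels \cite{YP}. The Contextual-LSBM (CLSBM) of Jin, Zhang and Zhang \cite{JZZ} also gives each node a Gaussian attribute vector in $\R^d$, whose mean depends on its community.

The main theorem of \cite{JZZ} says that every algorithm misclassifies at least $ne^{-(1+o(1))nD}$ nodes in expectation, for a certain divergence $D$. It assumes sparsity, growing degrees, bounded ratios of the label probabilities and a bound on the centers. The spectral algorithm proposed there has a guarantee that is only polynomial in the signal strength.

An expectation says little about reliability. Suppose that an application fails as soon as $m$ nodes are misclassified. If the mean number of errors is $\lambda$, Markov's inequality bounds the failure probability by $\lambda/m$. We show that the optimal failure probability is $(\lambda/m)^m$, to first order in the exponent, and that an efficient algorithm achieves it without being told $m$. When $m$ is well below $\lambda$, the optimal success probability is roughly $e^{-\lambda}$. We also find the correct value of $\lambda$, which depends on $d$ when the centers have to be learned.

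\subsection{Organization}
Section~\ref{sec:rel} compares our results with earlier work. Section~\ref{sec:model} sets up the model, Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:alg} gives the algorithm and its guarantee. Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\subsection{Notations}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for coordinate vectors. For a matrix $W$, put $|W|=(W^TW)^{1/2}$ and $\cut W=\max\{x^TWy:\|x\|_\infty,\|y\|_\infty\le1\}$. The squared Hellinger distance is $H^2(p,q)=\sum_l(\sqrt{p(l)}-\sqrt{q(l)})^2$. The constant $C$ may change from line to line. It depends only on the fixed quantities $K,L,\alpha_0,\eta$ introduced below, and so do the constants in $\lesssim$, $\asymp$ and $O(\cdot)$.

\section{Related work and main contributions}\label{sec:rel}

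The optimal exponent of the expected error was found for the SBM in \cite{ZZ} and for the LSBM in \cite{YP,APY}. For the general SBM, \cite{ZL} determines the polynomial prefactor, and \cite{Zhou,LWY} give recent rate-optimal algorithms. Exact recovery with node attributes is studied in \cite{AFW,BTB,DFF,ADJP}. The cost of learning high-dimensional centers is known for two symmetric communities, both without a network \cite{Nd} and with one \cite{AFW}. For Gaussian mixtures without a network, \cite{GMM} gives sharp minimax exponents with more components, and \cite{XH} describes the critical window for $d=O(n)$. These works address the mean error, the typical error, or the event of making no error.

Less is known about tails. The union bound in \cite{ZZ} gives upper tail estimates of the shape considered here, for the homogeneous SBM and a likelihood estimator computed by exhaustive search. The efficient algorithms of \cite{MMV} fail with exponentially small probability, without a sharp exponent. Minimax quantiles are developed in \cite{MVS,Esp}, and the block model application in \cite{Esp} concerns exact recovery.

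Our contributions are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:lower} replaces the expectation bound of \cite{JZZ} by sharp bounds on both tails. Its only condition on the label distributions is that they overlap, and it has no condition on the centers.
\item Theorem~\ref{thm:upper} attains the upper-tail exponent in polynomial time, for every $m=o(n)$. It has no condition on density, rank, dimension, or the ratio between the largest and smallest separations. We know of no earlier result of this kind, even for the SBM without attributes.
\item Both theorems cover unknown centers in an arbitrary configuration. The exponent then depends on $d/n$ and on the whole Gram matrix of the centers.
\end{enumerate}

Several of our tools come from earlier work. The one-node bound uses exponential tilting \cite{SGB}, and the passage to many nodes is a variant of Assouad's method. Grothendieck's inequality and its factorization form were applied to sparse networks in \cite{GV,LLV}. Our reweighting of nodes is related to filtering in robust statistics \cite{DKK} and to the penalization of localized eigenvectors in \cite{PZ}. The split of an iteration's error into an oracle term and a contracting term follows \cite{GZ}. Removing the diagonal bias of the Gram matrix is standard in high-dimensional clustering \cite{Nd,AFW}.

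\section{Model description and main result}

\subsection{Model definition}\label{sec:model}

Fix $K\ge2$, $L\ge1$, $\alpha_0>0$ and $\eta\ge1$. All other parameters may vary with $n$.

\begin{definition}[CLSBM]
Let $\alpha$ be a probability vector on $[K]$ with $\min_k\alpha_k\ge\alpha_0$. Let $P_{ab}=P_{ba}$ be distributions on $\{0,\dots,L\}$, and let $\mu=(\mu_1,\dots,\mu_K)\in\R^{d\times K}$. The communities $\sigma_1,\dots,\sigma_n$ are i.i.d.\ with law $\alpha$. Given $\sigma$, we observe independent variables
\[
A_{ij}=A_{ji}\sim P_{\sigma_i\sigma_j}\quad(i<j),\qquad x_i\sim\mathcal N(\mu_{\sigma_i},I_d)\quad(i\in[n]).
\]
\end{definition}

Put $X=(x_1,\dots,x_n)$. Let $A^{l}$ be the adjacency matrix of label $l$, with zero diagonal. An estimator $\hat\sigma$, possibly randomized, misclassifies
\[
s(\hat\sigma)=\min_{\pi\in S_K}\#\{i:\pi(\hat\sigma_i)\ne\sigma_i\}
\]
nodes. Let $n_k$ be the size of community $k$, and let $\mathcal T_\delta$ be the set of $\sigma$ with $\max_k|n_k/n-\alpha_k|\le\delta$.

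We treat two settings at once, by means of a parameter $\gamma$.
\begin{itemize}
\item \emph{Known centers}, $\gamma=0$. The estimator may use $\alpha,P,\mu$. This is the setting of the lower bound in \cite{JZZ}.
\item \emph{Unknown centers}, $\gamma=d/n$. The estimator may still use $\alpha,P,\mu$, but the true centers are $O\mu$ for an unobserved, uniformly random orthogonal matrix $O$.
\end{itemize}
A lower bound in the second setting is a minimax bound over the rotations of $\mu$. It also holds at each fixed $\mu$ for all estimators that use $X$ only through $X^TX$, such as ours and that of \cite{JZZ}.

\begin{assumption}[Overlap]\label{ass:1}
$\sum_{l=0}^L\min_{a,b}P_{ab}(l)\ge1/\eta$.
\end{assumption}
\begin{assumption}[Bounded ratios]\label{ass:2}
$P_{ab}(l)\le\eta P_{a'b'}(l)$ for all $a,b,a',b',l$.
\end{assumption}

Assumption~\ref{ass:2} is the ratio condition of \cite{YP,JZZ}, up to squaring the constant. It implies Assumption~\ref{ass:1}, and we use it only for achievability. Assumption~\ref{ass:1} also holds in every sparse model, since label $0$ then has probability $1-o(1)$ in all blocks.

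\subsection{Lower bound on the number of misclassified nodes}\label{sec:lower}

Let $v_{ab}=\mu_b-\mu_a$ and $B=\sum_k\alpha_k\mu_k\mu_k^T$. Define the effective distance $\Delta_{ab}$ by
\[
\Delta_{ab}^2=v_{ab}^TB(B+\gamma I_d)^{-1}v_{ab},
\]
read as $\|v_{ab}\|^2$ when $\gamma=0$. For $a\ne b$, set
\begin{equation}\label{eq:psi}
\psi_{ab}(t)=-n\sum_{k=1}^K\alpha_k\log\sum_{l=0}^LP_{ak}(l)^{1-t}P_{bk}(l)^t+\frac{t(1-t)}2\Delta_{ab}^2,
\qquad J_{ab}=\sup_{0<t<1}\psi_{ab}(t).
\end{equation}
Our divergence is $D_\gamma=n^{-1}\min_{a\ne b}J_{ab}$.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose Assumption~\ref{ass:1} holds. For all $\eps,\delta>0$ there is $C_0=C_0(\eps,\delta,K,L,\alpha_0,\eta)$ with the following property. In either setting, for $n\ge C_0$ and any $J\ge\max(nD_\gamma,C_0)$, every estimator satisfies:
\begin{enumerate}
\item[(a)] for every integer $1\le m\le n/C_0$,
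\[
\P\big(s(\hat\sigma)\ge m,\ \sigma\in\mathcal T_\delta\big)\ge\exp\Big\{-m\Big(J-\log\frac nm\Big)_+-\eps mJ\Big\};
\]
\item[(b)] if $\lambda:=ne^{-(1+\eps)J}\ge1$, then $\P(s(\hat\sigma)\le\lambda)\le e^{-\lambda}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[The expectation bound]\label{rem:mean}
Use (b) if $\lambda\ge1$, and (a) with $m=1$ otherwise. In both cases $\E s(\hat\sigma)\ge\frac12ne^{-(1+2\eps)J}$. Hence, for $s=o(n)$, the bound $\E s(\hat\sigma)\le(1+o(1))s$ forces
\[
\liminf_{n\to\infty}\frac{nD_\gamma}{\log(n/s)}\ge1 .
\]
The divergence $D$ defined in \cite{JZZ} optimizes over the network and the attributes separately. This amounts to maximizing the two terms of \eqref{eq:psi} separately, so $D_{d/n}\le D_0\le D$, and Theorem~\ref{thm:lower} contains \cite[Theorem~1]{JZZ}. The inequality $D_0\le D$ can be strict when the network term is not maximized at $t=1/2$. The closed form in \cite[Remark~1]{JZZ} uses a common $t$ and is the sparse form of $D_0$.
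\end{remark}

\begin{remark}[The role of the dimension]
Lemma~\ref{lem:basic} gives $0\le nD_0-nD_{d/n}\lesssim d/n$. So learning the centers leaves the exponent unchanged when $d=o(n^2D_0)$. For two centers $\pm u$ and no network information, $nD_{d/n}=\|u\|^4/\{2(\|u\|^2+d/n)\}$, which is the exponent of \cite{Nd,AFW}. In general, the component of $v_{ab}$ along an eigenvector of $B$ with eigenvalue $x$ keeps a fraction $x/(x+d/n)$ of its squared length. Thus a third community can help to separate $a$ from $b$, by revealing the direction of $v_{ab}$.
\end{remark}

\subsection{Spectral community detection with refinement}\label{sec:alg}

\subsubsection{Reweighted embedding and pairwise tests}

To match Theorem~\ref{thm:lower}, the initialization must fail with probability below $e^{-mJ}$. At that level of probability a sparse network can contain small dense subgraphs, which capture its leading eigenvectors. We therefore repeatedly lower the weights of the nodes on which these eigenvectors concentrate, and we use all the resulting embeddings together. The refinement compares communities in pairs. It adds a plug-in log-likelihood ratio for the labels to a shrunken linear discriminant for the attributes.

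\begin{algo}\label{alg}
The input is $A$, $X$ and the constants $K,\alpha_0,\eta$.

\smallskip\noindent\textbf{Step 1: Embed.}
For $0\le l\le L$, put $\hat p_l=\one^TA^l\one/n^2$ and $Y_l=A^l/\sqrt{\hat p_l}$, with $Y_l=0$ if $A^l=0$. Put $Y_{L+1}=|X|-\sqrt d\,I_n$. For each of these matrices $Y$, start from $\omega=\one$ and repeat the following $T=\lfloor\alpha_0n/(4K+4)\rfloor$ times.
\begin{itemize}
\item Let $V=\diag(\sqrt{\omega_i})$. Let $U\in\R^{n\times(K+1)}$ consist of orthonormal eigenvectors of $VYV$ for the $K+1$ eigenvalues of largest modulus.
\item Record $YVU$, and replace each $\omega_i$ by $\omega_i(1-\|U_{i\cdot}\|^2)$.
\end{itemize}
Let $y_i$ be the list of the $i$-th rows of all recorded matrices. The norm of such a list is $1/T$ times the sum of the Euclidean norms of its members.

\smallskip\noindent\textbf{Step 2: Cluster.}
Choose $K$ of the $y_i$ as centers, minimizing the sum of the distances of all $y_i$ to their nearest center. Let $\tau$ be the resulting assignment.

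\smallskip\noindent\textbf{Step 3: Refine.}
Repeat the following $\lceil\log_2n\rceil+1$ times, stopping if a class is empty. Then return $\hat\sigma=\tau$.
\begin{itemize}
\item Let $u_k=u_k^\tau=\one_{\{\tau=k\}}/\#\{\tau=k\}$ and $\hat P_{ak}(l)=u_a^TA^lu_k$. Let $\hat w_{ab}(k,l)$ be $\log(\hat P_{bk}(l)/\hat P_{ak}(l))$ truncated to $[-\log4\eta,\log4\eta]$, with $0/0=1$.
\item Let $\Omega=X^TX-dI_n$. For $a<b$, let $\hat c_{ab}=-\hat c_{ba}$ maximize
\begin{equation}\label{eq:obj}
2(u_b-u_a)^T\Omega c-\|Xc\|^2\quad\text{over }c\in\operatorname{span}(u_1,\dots,u_K),\ \ \|c\|\le2\|u_b-u_a\|.
\end{equation}
\item Put $Z_i^{aa}=0$ and, for $a\ne b$,
\[
Z_i^{ab}=\sum_{j\ne i}\hat w_{ab}(\tau_j,A_{ij})+\Big(e_i-\frac{u_a+u_b}2\Big)^T\Omega\hat c_{ab}.
\]
Replace $\tau$ by $\tau^+$, where $\tau_i^+\in\arg\min_a\max_bZ_i^{ab}$.
\end{itemize}
\end{algo}

The algorithm computes $O(n)$ eigendecompositions, compares at most $n^K$ sets of centers, and solves $O(\log n)$ convex problems in dimension $K$. With these standard operations carried out in real arithmetic, its running time is polynomial in $n$ and $d$. Any constant-factor approximation also suffices in Step~2.

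\subsubsection{Theoretical guarantee}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumption~\ref{ass:2} holds, and let $J=nD_{d/n}$. For every $\eps>0$ there are $\delta,C_0>0$, depending only on $\eps,K,L,\alpha_0,\eta$, with the following property. If $n,J\ge C_0$, then for every $\sigma\in\mathcal T_\delta$ and every integer $1\le m\le n/C_0$, the output of Algorithm~\ref{alg} satisfies
\[
\P\big(s(\hat\sigma)\ge m\mid\sigma\big)\le\exp\Big\{-m\Big(J-\log\frac nm\Big)+\eps mJ\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

If the centers are known, we first project the attributes onto a subspace of dimension at most $K$ that contains them. Since $nD_{K/n}\ge nD_0-C/n$, the theorem then holds with $J=nD_0$. The two theorems therefore match in both settings.

\begin{corollary}\label{cor}
Suppose Assumption~\ref{ass:2} holds. In either setting, let $n\to\infty$ and $J=nD_\gamma\to\infty$, and let $1\le m=o(n)$.
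\begin{enumerate}
\item[(i)] If $\limsup\log(n/m)/J<1$ and $\delta_n\to0$ slowly enough, then
\[
\inf_{\hat\sigma}\P\big(s(\hat\sigma)\ge m\mid\sigma\in\mathcal T_{\delta_n}\big)=\exp\Big\{-(1+o(1))\,m\Big(J-\log\frac nm\Big)\Big\}.
\]
The conditioning can be dropped if $mJ=o(n)$.
\item[(ii)] If $\liminf\log(n/m)/J>1$, then $\sup_{\hat\sigma}\P(s(\hat\sigma)<m)=\exp\{-ne^{-(1+o(1))J}\}$.
\item[(iii)] If $J=o(n)$, then $\inf_{\hat\sigma}\E s(\hat\sigma)=ne^{-(1+o(1))J}$.
\end{enumerate}
Algorithm~\ref{alg} attains (i) and (iii). A random perturbation of its output attains (ii).
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

For example, let $J=\beta\log n$ and $m=\lceil n^x\rceil$ with $0\le x<1$. If $x>1-\beta$, the optimal failure probability is $\exp\{-(\beta-1+x+o(1))n^x\log n\}$. If $x<1-\beta$, the optimal success probability is $\exp\{-n^{1-\beta+o(1)}\}$. We condition in (i) because atypical community sizes have probability $e^{-O(n)}$ and can dominate tails smaller than that.

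\section{Conclusion}\label{sec:concl}

We determined the optimal exponents of both tails of the number of misclassified nodes in the CLSBM, for known and unknown centers, and attained the upper-tail exponent efficiently. Our algorithm still needs bounded ratios, although the lower bound does not. We also leave open the exact exponent for $m$ proportional to $n$, and the case of growing $K$.

\begin{thebibliography}{99}\small
\bibitem{AFW} E. Abbe, J. Fan and K. Wang. An $\ell_p$ theory of PCA and spectral clustering. \emph{Ann. Statist.}, 2022.
\bibitem{AY} H. Araki and S. Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.}, 1981.
\bibitem{APY} K. Ariu, A. Proutiere and S.-Y. Yun. Revisiting instance-optimal cluster recovery in the labeled stochastic block model. arXiv:2306.12968.
\bibitem{ADJP} A. R. Asadi, A. Davoodi, R. Javadi and F. Parvaresh. Exact recovery in the data block model. arXiv:2602.05852.
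\bibitem{BTB} G. Braun, H. Tyagi and C. Biernacki. An iterative clustering algorithm for the contextual stochastic block model with optimality guarantees. \emph{ICML}, 2022.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{DKK} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\bibitem{DFF} M. Dreveton, F. Fernandes and D. Figueiredo. Exact recovery and Bregman hard clustering of node-attributed stochastic block model. arXiv:2310.19854.
\bibitem{Esp} A. R. Esposito. Minimax quantile bounds via information measures. arXiv:2608.20857.
\bibitem{GZ} C. Gao and A. Y. Zhang. Iterative algorithm for discrete structure recovery. \emph{Ann. Statist.}, 2022.
\bibitem{GV} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 2016.
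\bibitem{JZZ} D. Jin, Y. Zhang and Q. Zhang. Community detection for Contextual-LSBM: theoretical limitations of misclassification rate and efficient algorithms. arXiv preprint, January 2025.
\bibitem{LLV} C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms}, 2017.
\bibitem{LWY} B. Liu, J. Wang and M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
\bibitem{MVS} T. Ma, K. Verchand and R. Samworth. High-probability minimax lower bounds. arXiv preprint, 2024.
\bibitem{MMV} K. Makarychev, Y. Makarychev and A. Vijayaraghavan. Learning communities in the presence of errors. arXiv:1511.03229.
\bibitem{Nd} M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.}, 2022.
\bibitem{Pi} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.}, 2012.
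\bibitem{SGB} C. Shannon, R. Gallager and E. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels I. \emph{Information and Control}, 1967.
\bibitem{GMM} Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677.
\bibitem{XH} Y. Xie and X. Huo. The price of learning a high-dimensional template for exact group-label recovery in the critical window. arXiv:2612.42832.
\bibitem{YP} S.-Y. Yun and A. Proutiere. Optimal cluster recovery in the labeled stochastic block model. \emph{NeurIPS}, 2016.
\bibitem{ZZ} A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.}, 2016.
\bibitem{PZ} P. Zhang. Robust spectral detection of global structures in the data by learning a regularization. \emph{NeurIPS}, 2016.
\bibitem{Zhou} Z. Zhou. Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.
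\bibitem{ZL} Z. Zhou and P. Li. Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model. arXiv:1812.11269.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We reveal information to the estimator in stages, until only $m$ nodes remain on which the data carry little information. Fix $a\ne b$ with $J_{ab}\le J$. Write $v=v_{ab}$ and $\Delta=\Delta_{ab}$, so that $\Delta^2\le8J$. We take $\kappa>0$ small in terms of $\eps$ and $\delta$, and then $C_0$ large in terms of $\kappa$. The integer $N\le\kappa n$ is chosen in Part~5. Lemmas~\ref{lem:basic}--\ref{lem:std}, used in this proof and the next, are in Appendix~\ref{app:tech}.

\subsection{Part 1: hidden nodes}

Generate $\sigma$ by marking each node independently with probability $\alpha_0$. A marked node receives a uniform community in $\{a,b\}$. An unmarked node receives a community from the residual distribution that makes the overall law equal to $\alpha$. Let $\mathcal H$ consist of the first $N$ marked nodes. Reveal the marks and all communities outside $\mathcal H$, and let $n_k'$ be the community sizes outside $\mathcal H$.

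By Hoeffding's inequality, except with probability $Ce^{-\kappa^2n}$, the set $\mathcal H$ exists and $|n_k'/n-\alpha_k|\le2\kappa$ for all $k$. We condition on such an outcome. Then $\sigma_{\mathcal H}$ is uniform on $\{a,b\}^{\mathcal H}$, and $\sigma\in\mathcal T_\delta$ whatever its value.

Relabel $\hat\sigma$ by the permutation that agrees best with $\sigma$ outside $\mathcal H$. Let $s_{\mathcal H}$ be the resulting number of errors in $\mathcal H$. Then
\begin{equation}\label{eq:align}
s(\hat\sigma)\ge s_{\mathcal H}.
\end{equation}
This is clear if $s(\hat\sigma)>N$. Otherwise the optimal permutation makes at most $N$ errors outside $\mathcal H$. Every other permutation makes at least $\min_kn_k'-N>N$ errors there, so we have chosen the optimal one.

\subsection{Part 2: the attributes}

Reveal the attributes outside $\mathcal H$, and write $\mu$ for the true, possibly rotated, centers. If $\gamma\le\kappa^{-2}$, reveal $\mu$ and put $\Pi=I_d$. Lemma~\ref{lem:basic}(ii) then gives
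\begin{equation}\label{eq:proj}
\|\Pi v\|\le\Delta+C\kappa\sqrt J .
\end{equation}
In this case the matrix $\Xi$ introduced next is absent.

Suppose $\gamma>\kappa^{-2}$. Let $\bar X=\mu+\bar G$ be the $d\times K$ matrix of sample means of the revealed communities. Let $\Pi$ project onto its column span, which almost surely has dimension $K$, and reveal $\Pi\mu$. The remainder $\mu^\perp=(I-\Pi)\mu$ has the known Gram matrix $\Gamma=\mu^T\mu-\mu^T\Pi\mu$.

The means $\bar X$ are sufficient for $\mu$, and the law of $(\mu,\bar X)$ is rotation invariant. So the conditional law of $\mu^\perp$ is invariant under orthogonal maps of $\ker\Pi\cong\R^{d'}$, where $d'=d-K$. We may therefore write $\mu^\perp=U\Gamma^{1/2}$, with $U$ uniform among $d'\times K$ matrices with orthonormal columns. Given $\sigma_{\mathcal H}$, the hidden attributes split into two independent parts. The first consists of the independent Gaussian vectors $\Pi x_i$. The second is the $d'\times N$ matrix $\Xi$ with columns
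\begin{equation}\label{eq:Xi}
U\Gamma^{1/2}e_{\sigma_i}+g_i,\qquad g_i\sim\mathcal N(0,I_{d'}),\quad i\in\mathcal H .
\end{equation}
We claim that, except with probability $Ce^{-n}$, \eqref{eq:proj} holds and
\begin{equation}\label{eq:Gamma}
\|\Gamma\|\lesssim\gamma,\qquad\|\Gamma(e_b-e_a)\|^2\lesssim\gamma J .
\end{equation}

Let $\Pi_\mu$ project onto the span of the centers. By Lemma~\ref{lem:std}(i), with the stated probability, $\|\Pi_\mu\bar G\|\le C$ and
\[
\|(I-\Pi_\mu)\bar G\theta\|=\Big(d\sum_k\theta_k^2/n_k'\Big)^{1/2}+O(\|\theta\|)\qquad\text{for all }\theta\in\R^K .
\]
Let $q(\theta)$ be as in Lemma~\ref{lem:basic}. We have $\|\theta\|\le q(\theta)/\sqrt\gamma\le\kappa q(\theta)$ and $\|v\|\le\Delta+C\sqrt\gamma$. Hence
\[
\|\bar X\theta\|\ge(1-C\kappa)q(\theta),\qquad
\langle v,\bar X\theta\rangle\le\Delta q(\theta)+C\|v\|\|\theta\|\le\big((1+C\kappa)\Delta+C\big)q(\theta).
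\]
Since $\|\Pi v\|=\sup_\theta\langle v,\bar X\theta\rangle/\|\bar X\theta\|$, this gives \eqref{eq:proj}. Next, $\mu^\perp=-(I-\Pi)\bar G$. So $\|\Gamma\|\le\|\bar G\|^2\lesssim\gamma$, and
\[
\|\Gamma(e_b-e_a)\|=\|\bar G^T(I-\Pi)v\|\lesssim\|v\|+\sqrt\gamma\,\|\Pi v\|\lesssim\sqrt{\gamma J}.
\]
This proves the claim. The inequalities \eqref{eq:proj} and \eqref{eq:Gamma} involve only revealed quantities, and we condition on an outcome that satisfies them.

\subsection{Part 3: erasures}

The \emph{exterior data} of a node $i\in\mathcal H$ are $\Pi x_i$ and $(A_{ij})_{j\notin\mathcal H}$. Given $\sigma_{\mathcal H}$, they are independent over $i$, with laws $F_{\sigma_i}$. They are also independent of $\Xi$ and of the labels inside $\mathcal H$. By \eqref{eq:proj}, the Chernoff information between $F_a$ and $F_b$ is at most $(1+C\kappa)J$. Lemma~\ref{lem:one} gives
\[
\int\min(dF_a,dF_b)\ge\vartheta:=e^{-(1+C\kappa)J}.
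\]
So we can write $F_k=\vartheta F_\circ+(1-\vartheta)F_k'$ for $k\in\{a,b\}$, with a common law $F_\circ$. Sample the exterior data from these mixtures, and call a node \emph{erased} if it uses $F_\circ$. The erased set is independent of $\sigma_{\mathcal H}$, and its size is $\Bin(N,\vartheta)$.

Suppose at least $m$ nodes are erased, and let $S$ consist of the first $m$. Reveal the erased set, all exterior data, $\sigma_{\mathcal H\setminus S}$, and the labels of all pairs disjoint from $S$. Then $z=\sigma_S$ is still uniform on $\{a,b\}^S$. The remaining data are $\Xi$ and the labels of at most $mN$ pairs inside $\mathcal H$. Denote their law by $R_z$.

\subsection{Part 4: change of measure}

We construct laws $Q^-$ and $Q^+$, not depending on $z$, such that every event $E$ satisfies
\begin{equation}\label{eq:com}
Q^-(E)^4\le\Theta R_z(E),\qquad R_z(E)^4\le\Theta Q^+(E),\qquad\text{where }\Theta=Ce^{CmNJ/n}.
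\end{equation}
Write $\chi(Q|R)=\int(dQ/dR)^2dR$. This quantity is jointly convex and multiplicative over products, and $Q(E)^2\le\chi(Q|R)R(E)$ by Cauchy--Schwarz.

Let $R_z'$ be obtained from $R_z$ by replacing $U$ in \eqref{eq:Xi} with $G'/\sqrt{d'}$, where $G'$ is a standard Gaussian matrix. Couple the two by the polar decomposition $G'=U|G'|$. Given $G'$, the two laws of $\Xi$ are Gaussian with identity covariance. Their means are at squared distance at most
\[
N\|\Gamma\|\zeta^2/d'\le C\kappa\zeta^2,\qquad\text{where }\zeta=\big\||G'|-\sqrt{d'}I_K\big\| .
\]
By convexity and Lemma~\ref{lem:std}(i), both $\chi(R_z|R_z')$ and $\chi(R_z'|R_z)$ are at most $\E e^{C\kappa\zeta^2}\le C$.

Under $R_z'$, the rows of $\Xi$ are i.i.d.\ $\mathcal N(0,\Sigma_z)$, with $\Sigma_z=I_N+(\Gamma_{\sigma_i\sigma_j}/d')_{i,j\in\mathcal H}$. Let $\Sigma_\circ$ correspond to $z=(a,\dots,a)$. These two matrices differ in at most $2mN$ entries, each by at most $2\|\Gamma(e_b-e_a)\|/d'$. So \eqref{eq:Gamma} gives
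\[
\|\Sigma_z-I_N\|\le C\kappa,\qquad d'\|\Sigma_z-\Sigma_\circ\|_F^2\lesssim mNJ/n .
\]
If $F=\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}-I$ has norm at most $1/2$, then
\[
\chi\big(\mathcal N(0,\Sigma_1)\,|\,\mathcal N(0,\Sigma_2)\big)=\det(I-F^2)^{-1/2}\le e^{\|F\|_F^2}.
\]
Hence replacing $\Sigma_z$ by $\Sigma_\circ$ in all rows contributes a factor at most $e^{CmNJ/n}$ to $\chi$, in either direction.

Each remaining label has a law $p\in\{P_{aa},P_{ab},P_{bb}\}$. By Lemma~\ref{lem:basic}(iii), these three laws are within $H^2\lesssim J/n$ of each other. Let $q^+$ be their average and $q^-$ their normalized pointwise minimum. Then $p\le3q^+$, and $q^-\le\eta p$ by Assumption~\ref{ass:1}. Also $H^2(q^\pm,p)\lesssim J/n$. For $q^-$, this holds because normalizing a vector at most doubles its distance to the unit vector $\sqrt p$. The elementary inequality
\[
\chi(p|q)-1\le\big(1+\max_l\sqrt{p(l)/q(l)}\big)^2H^2(p,q)
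\]
now shows that $\chi(q^-|p)$ and $\chi(p|q^+)$ are at most $e^{CJ/n}$.

Define $Q^\pm$ by drawing the remaining labels from $q^\pm$ and the rows of $\Xi$ from $\mathcal N(0,\Sigma_\circ)$, all independently. Applying Cauchy--Schwarz twice, through $R_z'$, proves \eqref{eq:com}.

\subsection{Part 5: conclusion}

Under $Q^\pm$ the data are independent of $z$. So the number of errors in $S$ stochastically dominates $\Bin(m,1/2)$. Average \eqref{eq:com} over $z$, and use Jensen's inequality, Hoeffding's inequality and \eqref{eq:align}. Conditionally on everything revealed, we obtain
\begin{equation}\label{eq:two}
\P(s(\hat\sigma)\ge m\mid\cdot\,)\ge\Theta^{-1}16^{-m},\qquad
\P(s(\hat\sigma)\le m/4\mid\cdot\,)\le(\Theta e^{-m/8})^{1/4}.
\end{equation}

For (a), take $N=\lfloor\kappa n\rfloor$. Splitting $\mathcal H$ into $m$ groups and asking for an erasure in each gives
\[
\P(\Bin(N,\vartheta)\ge m)\ge\big(\tfrac12\min\{1,\vartheta\lfloor N/m\rfloor\}\big)^m .
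\]
The probability in (a) is therefore at least $\big(C^{-1}\kappa e^{-C\kappa J}\min\{1,\frac nme^{-J}\}\big)^m$. This proves (a) for small $\kappa$ and large $C_0$.

For (b), take $N=\lfloor\kappa n/J\rfloor$ and $m=\lfloor N\vartheta/2\rfloor$, so that $\Theta\le Ce^{C\kappa m}$. Since $\lambda\ge1$, we have $J\le\log n$, and $N\vartheta/\lambda\ge\kappa e^{\eps J/2}/(2J)$. Thus $m/\lambda$ and $\kappa^2n/\lambda$ are as large as we wish once $C_0$ is large. By \eqref{eq:two} and the binomial Chernoff bound,
\[
\P(s(\hat\sigma)\le\lambda)\le Ce^{-\kappa^2n}+e^{-N\vartheta/8}+Ce^{-m/64}\le e^{-\lambda}.
\]
This proves (b). \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $\sigma$. By Lemma~\ref{lem:basic}(iv), for small $\delta$ we may replace $\alpha_k$ by $n_k/n\ge\alpha_0/2$. It suffices to prove the bound with $6\eps$ in place of $\eps$, for $\eps<1/6$. We take $\kappa$ small in terms of $\eps$, and then $C_0\ge2\kappa^{-4}$ large. Put
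\[
h_{ab}=\sqrt{J_{ab}},\quad h_{aa}=0,\quad h=\sqrt J,\quad\rho=\kappa^2h\ge1,\quad r=\rho\sqrt n,\quad p_l=\max_{a,b}P_{ab}(l).
\]
Labels with $p_l=0$ never occur, and we discard them. Call an assignment $\tau$ \emph{admissible} if
\[
\sum_ih_{\sigma_i\tau_i}\le\kappa nh .
\]
An admissible assignment has at most $\kappa n$ errors. Let $w_{ab}(k,l)=\log(P_{bk}(l)/P_{ak}(l))$. Assumption~\ref{ass:2} and Lemma~\ref{lem:basic}(iii) give
\begin{equation}\label{eq:sep}
J_{ab}\asymp\Delta_{ab}^2+n\sum_{k,l}\frac{(P_{ak}(l)-P_{bk}(l))^2}{p_l},\qquad p_lw_{ab}(k,l)^2\lesssim\frac{J_{ab}}n .
\end{equation}
In particular, the KL and chi-square divergences between $P_{ak}$ and $P_{bk}$ are $O(J_{ab}/n)$.

Write $X=M+G$ with $M=\E X$. Put $\Sigma=(M^TM+dI_n)^{1/2}$, and define $\langle c,c'\rangle_*=c^T\Sigma^2c'$, so that $\|c\|_*^2=\|Mc\|^2+d\|c\|^2$. Let
\[
c^*_{ab}=\Sigma^{-2}M^Tv_{ab}=M^TM\Sigma^{-2}(u_b^\sigma-u_a^\sigma).
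\]
This vector is constant on communities. Since $MM^T=nB$, it satisfies
\begin{equation}\label{eq:cstar}
\|c^*_{ab}\|\le\|u_b^\sigma-u_a^\sigma\|,\qquad\|c^*_{ab}\|_*=\Delta_{ab},\qquad\langle v_{ab},Mc\rangle=\langle c^*_{ab},c\rangle_* .
\end{equation}
The matrix $R_{L+1}=\Sigma-\sqrt dI_n$ equals $\phi(M^TM)$ for $\phi(x)=\sqrt{x+d}-\sqrt d$. It is constant on community blocks, because $\phi(0)=0$. Also $\phi(x)^2$ lies between $x^2/(4(x+d))$ and $x^2/(x+d)$, so
\begin{equation}\label{eq:R}
\tfrac12\Delta_{\sigma_i\sigma_j}\le\|R_{L+1}(e_i-e_j)\|\le\Delta_{\sigma_i\sigma_j}.
\end{equation}

\subsection{Part 1: a global event}

Let $\tilde A^l=A^l-\E A^l$ and $\bar P^l=(P_{\sigma_i\sigma_j}(l))_{i,j}$. Let $\Pi_\mu$ project onto the span of the centers. There is an event $\mathcal E$, of probability at least $1-Ce^{-r^2}$, on which
\begin{gather}
\cut{\tilde A^l}+\cut{A^l-\bar P^l}\lesssim nr\sqrt{p_l}+r^2\quad\text{for all }l,\label{eq:E1}\\
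\|\Pi_\mu G\|_F\lesssim r,\qquad\|G^TG-dI_n\|\lesssim r\sqrt d+r^2,\qquad\big\||X|-\Sigma\big\|\lesssim r.\label{eq:E2}
\end{gather}
Indeed, \eqref{eq:E1} follows from Bernstein's inequality and a union bound over the $4^n$ pairs of sign vectors, since $r^2\ge n$. The diagonal of $\bar P^l$ contributes at most $np_l$. The first two bounds in \eqref{eq:E2} follow from Lemma~\ref{lem:std}(i).

For the third, put $X'=M+(I-\Pi_\mu)G$. Lemma~\ref{lem:std}(ii) gives $\||X|-|X'|\|\lesssim r$. By Lemma~\ref{lem:std}(i), the matrix $|X'|^2=M^TM+G^T(I-\Pi_\mu)G$ lies between $M^TM+(\sqrt d-Cr)_+^2I$ and $M^TM+(\sqrt d+Cr)^2I$. Operator monotonicity of the square root then gives $\||X'|-\Sigma\|\lesssim r$.

\subsection{Part 2: initialization}

\begin{lemma}\label{lem:init}
On $\mathcal E$, the output of Step~2 is admissible after a renumbering of its classes.
\end{lemma}
\begin{proof}
We first write $Y_l=R_l+W_l$, where $R_l$ is symmetric and constant on community blocks, and
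\begin{equation}\label{eq:chan}
\cut{W_l}\lesssim nr,\qquad\sum_{l=0}^{L+1}\|R_l(e_i-e_j)\|\gtrsim h_{\sigma_i\sigma_j}.
\end{equation}
The matrix $R_{L+1}$ was defined above, and \eqref{eq:E2} bounds $W_{L+1}$. Let $l\le L$, and let $C_1$ be a large constant. If $np_l>C_1\rho^2$, then \eqref{eq:E1} gives $\hat p_l\asymp p_l$, and we take $R_l=\bar P^l/\sqrt{\hat p_l}$. Otherwise $n^2\hat p_l\lesssim r^2$, so $\cut{Y_l}=n^2\sqrt{\hat p_l}\lesssim nr$, and we take $R_l=0$. Labels of the second kind contribute only $O(\rho^2)=O(\kappa^4J)$ to the sum in \eqref{eq:sep}. So \eqref{eq:sep} and \eqref{eq:R} give the second bound in \eqref{eq:chan}.

\emph{Noise.} Fix $l$ and drop it from the notation. Let $\pi$ be the probability vector that Lemma~\ref{lem:std}(iii) associates with $W$. In round $t$, put $\varphi_t=\sum_i\pi_i\omega_i\|U_{i\cdot}\|^2$. This is exactly the decrease of $\sum_i\pi_i\omega_i$ in that round, so $\sum_t\varphi_t\le1$. Every unit vector $\theta$ satisfies $\|VU\theta\|_\pi\le\sqrt{\varphi_t}$. Hence
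\begin{equation}\label{eq:filter}
\|WVU\theta\|_1\lesssim nr\sqrt{\varphi_t},\qquad\|U^TVWVU\|\lesssim nr\varphi_t .
\end{equation}
Let $\bar y_{\sigma_i}$ be the list obtained from $y_i$ by replacing each $YVU$ with $RVU$. It depends on $i$ only through $\sigma_i$. Since $T^{-1}\sum_t\sqrt{\varphi_t}\le T^{-1/2}$, we get
\begin{equation}\label{eq:noise}
\sum_i\|y_i-\bar y_{\sigma_i}\|\lesssim n\rho .
\end{equation}

\emph{Separation.} Each round removes total weight at most $K+1$. So every community always keeps at least half of its weight. At least half of the rounds have $\varphi_t\le2/T$; consider one of them. The matrix $U^TVRVU$ has rank at most $K$. By \eqref{eq:filter}, the $(K+1)$-th singular value of $VYV$ is therefore $O(r)$, and so $\|(I-UU^T)VYV\|\lesssim r$.

Let $\sigma_i=a\ne b=\sigma_j$, and suppose $g=R(e_i-e_j)$ is nonzero. With $\one_k$ the indicator of community $k$, put
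\[
x=V\Big(\frac{\one_a}{\omega^T\one_a}-\frac{\one_b}{\omega^T\one_b}\Big),\qquad z=\frac{Vg}{\|Vg\|}.
\]
Then $RVx=g$ and $\|x\|_\infty\lesssim1/n$. Since $g$ is constant on communities, $\|Vg\|\ge\|g\|/\sqrt2$ and $\|z\|_\infty\lesssim n^{-1/2}$. Use in turn \eqref{eq:chan}, the singular value bound, and \eqref{eq:filter}:
\[
\|Vg\|=z^TVRVx\le z^TVYVx+C\rho\le\|U^TVYVx\|+C\rho\le\|U^TVg\|+C\rho .
\]
The vector $U^TVg$ is the difference of rows $i$ and $j$ of $RVU$. Summing over these rounds and over $l$, and using $\rho\le\kappa^2h_{ab}$, gives $\|\bar y_a-\bar y_b\|\gtrsim h_{ab}$.

\emph{Clustering.} Choosing in each community the $y_i$ closest to $\bar y_k$ has cost $O(n\rho)$, by \eqref{eq:noise}. So the selected centers $\hat y_k$ satisfy $\sum_i\|\hat y_{\tau_i}-\bar y_{\sigma_i}\|\lesssim n\rho$. Each $\bar y_k$ is then within $O(\rho)$ of a center, and these centers are distinct by the separation. After renumbering, $\|\hat y_{\tau_i}-\bar y_{\sigma_i}\|\gtrsim h_{\sigma_i\tau_i}$. Thus $\sum_ih_{\sigma_i\tau_i}\le C\kappa^2nh\le\kappa nh$.
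\end{proof}

\subsection{Part 3: one refinement step}

Put $\nu(c)=G^TMc+(G^TG-dI)c$, so that
\begin{equation}\label{eq:Omega}
(\Omega c)_i=\langle\mu_{\sigma_i},Xc\rangle+\nu_i(c).
\end{equation}
For an array $f=(f_j(l))$ and $c\in\R^n$, define the random linear form
\[
\xi_i(f,c)=\sum_{j,l}\tilde A^l_{ij}f_j(l)+\nu_i(c).
\]
For $\sigma_i=a\ne b$, the oracle score is
\[
\bar Z_i^{b}=\sum_{j\ne i}w_{ab}(\sigma_j,A_{ij})-\tfrac12\Delta_{ab}^2+\nu_i(c^*_{ab}).
\]

\begin{lemma}\label{lem:expand}
On $\mathcal E$, let $\tau$ be admissible and $a\ne b$. Put $f_j(l)=\hat w_{ab}(\tau_j,l)-w_{ab}(\sigma_j,l)$ and $c=\hat c_{ab}-c^*_{ab}$. Then $p_l\hat w_{ab}(k,l)^2\lesssim J_{ab}/n$, and
\begin{equation}\label{eq:body}
\|f\|_\infty\le C,\qquad\|c\|\le\frac C{\sqrt n},\qquad\sum_{j,l}p_lf_j(l)^2+\|c\|_*^2\le C\kappa J_{ab}.
\end{equation}
Moreover, every node $i$ with $\sigma_i=a$ satisfies
\begin{equation}\label{eq:expand}
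Z_i^{ab}=\bar Z_i^b+\xi_i(f,c)+O(\sqrt\kappa J_{ab}).
\end{equation}
\end{lemma}
\begin{proof}
We drop the subscript $ab$ from $w,\hat w,c^*,\hat c$.

\emph{Network.} Put $\zeta=\kappa h/\sqrt n$. By \eqref{eq:sep} and the symmetry of $P$,
\[
|P_{\sigma_i\sigma_j}(l)-P_{\tau_i\tau_j}(l)|\lesssim\sqrt{p_l/n}\,(h_{\sigma_i\tau_i}+h_{\sigma_j\tau_j}).
\]
Admissibility and \eqref{eq:E1} therefore give $|\hat P_{kk'}(l)-P_{kk'}(l)|\lesssim\zeta\sqrt{p_l}+\zeta^2$ for all $k,k'$. Call $l$ \emph{frequent} if $\sqrt{p_l}\ge C_2\zeta$, with $C_2$ a large constant. For a frequent label, $\hat P/P\in[1/2,2]$, no truncation occurs, and
\[
\sqrt{p_l}\,|\hat w(k,l)-w(k,l)|\lesssim\zeta .
\]
For the other labels the same bound holds because $\hat w$ and $w$ are bounded. Together with \eqref{eq:sep} and $\#\{\tau\ne\sigma\}\le\kappa n$, this proves the claims about $\hat w$ and $f$.

Next we show that
\begin{equation}\label{eq:taylor}
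P_{ak}(l)(\hat w-w)(k,l)=(\hat P_{bk}-P_{bk})(l)-(\hat P_{ak}-P_{ak})(l)+O(\kappa J_{ab}/n).
\end{equation}
If $l$ is not frequent, all terms are $O(\zeta^2)$. If $l$ is frequent, apply the mean value theorem to $(x,y)\mapsto P_{ak}(l)\log(y/x)+x-y$, between $(P_{ak}(l),P_{bk}(l))$ and its estimate. The gradient is $O(h_{ab}/\sqrt{np_l})$ on this segment, whose length is $O(\zeta\sqrt{p_l})$. This proves \eqref{eq:taylor}. Since $\sum_l\hat P_{kk'}(l)=1+O(1/n)$, the sum of \eqref{eq:taylor} over $l$ is $O(\kappa J_{ab}/n)$. Now
\begin{align*}
\sum_lP_{a\sigma_j}(l)f_j(l)={}&\sum_l(P_{a\sigma_j}-P_{a\tau_j})(l)\,\hat w(\tau_j,l)+\sum_lP_{a\tau_j}(l)(\hat w-w)(\tau_j,l)\\
&+\big[\KL(P_{a\sigma_j}\|P_{b\sigma_j})-\KL(P_{a\tau_j}\|P_{b\tau_j})\big].
\end{align*}
The three terms are $O(h_{\sigma_j\tau_j}h_{ab}/n)$, $O(\kappa J_{ab}/n)$ and $O(\one_{\{\tau_j\ne\sigma_j\}}J_{ab}/n)$. Summing over $j\ne i$ gives
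\begin{equation}\label{eq:net}
\sum_{j\ne i}f_j(A_{ij})=\xi_i(f,0)+O(\kappa J_{ab}).
\end{equation}

\emph{Attributes.} Let $x\in\R^n$ satisfy $\|x\|\lesssim n^{-1/2}$. From \eqref{eq:E2} and $\|v_{kk'}\|\le\Delta_{kk'}+C\sqrt{d/n}$ we get
\begin{equation}\label{eq:three}
\|\nu(x)\|\lesssim r(\|x\|_*+\rho),\qquad\big|\|Xx\|-\|x\|_*\big|\lesssim\rho,\qquad|\langle v_{kk'},Gx\rangle|\lesssim\rho(h_{kk'}+\|x\|_*).
\end{equation}
With \eqref{eq:cstar}, the last bound gives $|\langle v_{kk'},Xx\rangle|\lesssim h_{kk'}(\|x\|_*+\rho)$. Averaging \eqref{eq:Omega} over a class of $\tau$ and using admissibility, we obtain
\begin{equation}\label{eq:avg}
(u_k^\tau)^T\Omega x=\langle\mu_k,Xx\rangle+O\big(\kappa h(\|x\|_*+\rho)\big).
\end{equation}
By \eqref{eq:cstar}, \eqref{eq:three} and \eqref{eq:avg}, the objective \eqref{eq:obj} at $x$ equals
\begin{equation}\label{eq:objx}
\Delta_{ab}^2-\|x-c^*\|_*^2+O\big(\kappa(J_{ab}+\|x\|_*^2)\big).
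\end{equation}

Write $c^*=\sum_k\theta_ku_k^\sigma$, where $\|\theta\|\asymp\sqrt n\|c^*\|\lesssim1$, and put $c'=\sum_k\theta_ku_k^\tau$. Since $\|u_k^\tau-u_k^\sigma\|\lesssim\sqrt{\kappa/n}$, we have $\|c'-c^*\|\lesssim\sqrt\kappa\|c^*\|$. So $c'$ is feasible in \eqref{eq:obj}. By \eqref{eq:R} and admissibility, $\|R_{L+1}(u_k^\tau-u_k^\sigma)\|\lesssim\kappa h$. Hence
\[
\|c'-c^*\|_*\le\|R_{L+1}(c'-c^*)\|+\sqrt d\,\|c'-c^*\|\lesssim\sqrt\kappa\,h_{ab}.
\]
Compare \eqref{eq:objx} at $\hat c$ and at $c'$, and use $\|\hat c\|_*^2\le2\|\hat c-c^*\|_*^2+16J_{ab}$. This gives $\|\hat c-c^*\|_*^2\lesssim\kappa J_{ab}$ and completes \eqref{eq:body}. Finally, by \eqref{eq:Omega} and \eqref{eq:avg}, the attribute part of $Z_i^{ab}$ equals
\[
-\tfrac12\langle v_{ab},X\hat c\rangle+\nu_i(\hat c)+O(\kappa J_{ab})=-\tfrac12\Delta_{ab}^2+\nu_i(\hat c)+O(\sqrt\kappa J_{ab}).
\]
Together with \eqref{eq:net}, this proves \eqref{eq:expand}.
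\end{proof}

\begin{lemma}\label{lem:inv}
On $\mathcal E$, if $\tau$ is admissible then so is $\tau^+$. Also, $\tau_i^+\ne\sigma_i$ implies $Z_i^{\sigma_ib}\ge0$ for some $b\ne\sigma_i$.
\end{lemma}
\begin{proof}
Let $\sigma_i=a\ne b$. The function $\psi_{ab}$ is concave with $\psi_{ab}(0)=0$, so
\[
\E\bar Z_i^b=-\psi_{ab}'(0)+O(1)\le-J_{ab}+O(1).
\]
Let $\xi_i^{ab}=\xi_i(\hat f,\hat c_{ab})$, where $\hat f_j(l)=\hat w_{ab}(\tau_j,l)$. By \eqref{eq:expand} and linearity, $Z_i^{ab}\le-J_{ab}/2+\xi_i^{ab}$. By \eqref{eq:E1}, \eqref{eq:three} and Lemma~\ref{lem:expand}, $\sum_i|\xi_i^{ab}|\lesssim n\rho h_{ab}$.

Suppose $\tau_i^+=b$. Then $-Z_i^{ab}=Z_i^{ba}\le\max_kZ_i^{ak}$. Hence $Z_i^{ab}+Z_i^{ak}\ge0$ for some $k\ne a$; take $k=b$ if the maximum is attained at $a$. This proves the second claim. It also gives $\xi_i^{ab}+\xi_i^{ak}\ge(J_{ab}+J_{ak})/2\ge(h_{ab}+h_{ak})^2/4$, and therefore
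\[
h_{ab}\le4\max_{k\ne a}|\xi_i^{ak}|/h_{ak}.
\]
Summing over the misclassified nodes yields $\sum_ih_{\sigma_i\tau_i^+}\le Cn\rho\le\kappa nh$.
\end{proof}

\subsection{Part 4: counting errors}

Let $\mathcal B$ be the set of nodes $i$ such that $\bar Z_i^b\ge-2\eps J_{\sigma_ib}$ for some $b\ne\sigma_i$. This set does not depend on $\tau$.

\begin{lemma}\label{lem:oracle}
For every integer $1\le k\le\kappa n$, we have $\P(|\mathcal B|\ge k)\le(eKn/k)^ke^{-(1-3\eps)kJ}$.
\end{lemma}
\begin{proof}
Fix a set $S$ of $k$ nodes and a community $b_i\ne\sigma_i$ for each $i\in S$. Let $\psi_i,J_i,\Delta_i,w_i,c_i^*$ refer to the pair $(\sigma_i,b_i)$, and let $t_i\in[0,1]$ maximize $\psi_i$. Write $\psi_i^A$ for the network term of \eqref{eq:psi}. We bound $\log\E\exp\sum_{i\in S}t_i\bar Z_i^{b_i}$, which splits into independent contributions.

The pairs with exactly one end in $S$ contribute at most $-(1-C\kappa)\sum_i\psi_i^A(t_i)$. By Cauchy--Schwarz, a pair $\{i,j\}\subset S$ contributes at most
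\[
\tfrac12\log\E e^{2t_iw_i(\sigma_j,A_{ij})}+\tfrac12\log\E e^{2t_jw_j(\sigma_i,A_{ij})}\lesssim(J_i+J_j)/n .
\]
Here we used convexity in $t_i,t_j$ and the chi-square bound after \eqref{eq:sep}. These pairs therefore contribute at most $C\kappa\sum_iJ_i$ in total.

For the attributes, put $F=\sum_{i\in S}t_ic_i^*e_i^T$. Then
\[
\sum_it_i\nu_i(c_i^*)=\tr(G^TMF)+\tr((G^TG-dI)F),\qquad\|F\|_F\lesssim\sqrt\kappa .
\]
The columns of $F$ are constant on communities, so $\tr F^2\le\sum_{i,j\in S}F_{ij}^2\lesssim\kappa\|F\|_F^2$. By Lemma~\ref{lem:std}(iv) and \eqref{eq:cstar}, the attribute contribution is at most
\[
(1+C\sqrt\kappa)\sum_i\frac{t_i^2\Delta_i^2}2-\sum_i\frac{t_i\Delta_i^2}2 .
\]

The total is at most $-(1-C\sqrt\kappa)\sum_iJ_i$. By Markov's inequality, the probability that $\bar Z_i^{b_i}\ge-2\eps J_i$ for all $i\in S$ is at most $e^{-(1-3\eps)kJ}$. There are at most $(eKn/k)^k$ choices of $S$ and $(b_i)$.
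\end{proof}

\begin{lemma}\label{lem:contract}
For each integer $k$ with $ne^{-J}\le k\le\kappa n$, there is an event $\mathcal E_k$ of probability at least $1-Ce^{-2kJ}$ with the following property. On $\mathcal E\cap\mathcal E_k$, for every admissible $\tau$ with at most $k$ errors, $\tau^+$ has at most $\eps k$ errors outside $\mathcal B$.
\end{lemma}
\begin{proof}
Fix an assignment $\tau$ with at most $k$ errors, a pair $a\ne b$, and a set $S$ of $\lceil\eps k/K^2\rceil$ nodes. Let $\mathcal K$ be the set of all $(f,c)$ that satisfy \eqref{eq:body} and depend on the node $j$ only through $(\sigma_j,\tau_j)$. This is a nonrandom symmetric convex body of dimension at most $K^2(L+2)$. It has a $1/2$-net of size $O(1)$ in its own norm. The maximum of a linear form over $\mathcal K$ is at most twice its maximum over the net.

Define $\beta$ by $(\beta\eps/2-1)\eps/K^2=5$. For a fixed $(f,c)\in\mathcal K$ and small $\kappa$,
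\[
\log\E\exp\Big(\beta\sum_{i\in S}\xi_i(f,c)\Big)\le C_\beta\kappa|S|J_{ab}\le|S|J_{ab},
\]
where $C_\beta$ does not depend on $\kappa$. Indeed, the network part is a sum, over pairs of nodes, of independent centered variables bounded by $C$. Their total variance is at most $2|S|\sum_{j,l}p_lf_j(l)^2$. For the attribute part, apply Lemma~\ref{lem:std}(iv) to $F=\beta c\one_S^T$, which has $\|F\|_F\le C\beta\sqrt\kappa$. It follows that
\[
\P\Big(\max_{(f,c)\in\mathcal K}\sum_{i\in S}\xi_i(f,c)\ge\eps|S|J_{ab}\Big)\le Ce^{-(\beta\eps/2-1)|S|J_{ab}}\le Ce^{-5kJ}.
\]
Since $n/k\le e^J$, there are at most $K^2(eKn/k)^{2k}\le e^{3kJ}$ choices of $(\tau,a,b,S)$. Let $\mathcal E_k$ be the event that the displayed event occurs for none of them.

Now work on $\mathcal E$ with an admissible $\tau$. By Lemma~\ref{lem:inv} and \eqref{eq:expand}, each error $i\notin\mathcal B$ of $\tau^+$ satisfies $\xi_i(f,c)\ge\eps J_{ab}$ for $a=\sigma_i$ and some $b$. Here $(f,c)\in\mathcal K$ is the pair given by Lemma~\ref{lem:expand}. If there were more than $\eps k$ such errors, at least $\lceil\eps k/K^2\rceil$ of them would share the same $(a,b)$. This is impossible on $\mathcal E_k$.
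\end{proof}

\subsection{Part 5: conclusion}

The claimed bound is trivial if $m<ne^{-J}$, so assume $m\ge ne^{-J}$. Consider the event on which $\mathcal E$ holds, $\mathcal E_k$ holds for all $m\le k\le\kappa n$, and $|\mathcal B|<(1-2\eps)m$. We have $r^2=\kappa^4nJ\ge2mJ$. By Lemma~\ref{lem:oracle} with $k=\lceil(1-2\eps)m\rceil$, the complement has probability at most
\[
Ce^{-2mJ}+(eKn/m)^me^{-(1-5\eps)mJ}\le(n/m)^me^{-(1-6\eps)mJ}.
\]
On this event all iterates are admissible, by Lemmas~\ref{lem:init} and~\ref{lem:inv}. Let $s_t$ be the number of errors after $t$ refinement rounds. Lemma~\ref{lem:contract} gives
\[
s_{t+1}<(1-2\eps)m+\eps\max(s_t,m).
\]
So $(s_t-m)_+$ at least halves in each round, and it vanishes after $\lceil\log_2n\rceil$ rounds. One further round leaves fewer than $m$ errors. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

(i) Here $J-\log(n/m)$ is at least a fixed fraction of $J$. Apply both theorems, letting $\eps$ and $\delta$ tend to zero slowly. For fixed $\delta$ we have $\P(\sigma\notin\mathcal T_\delta)\le2Ke^{-2\delta^2n}$. This is eventually below $e^{-2mJ}$ when $mJ=o(n)$, which gives the unconditional statement.

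(ii) For each small fixed $\eps$, eventually $1\le m\le ne^{-(1+\eps)J}$. So Theorem~\ref{thm:lower}(b) gives the upper bound. For the lower bound, let $k=\lceil3ne^{-(1-\eps)J}\rceil=o(n)$. By Theorem~\ref{thm:upper}, Algorithm~\ref{alg} makes fewer than $k$ errors with probability at least $1/2$. Return a uniformly random assignment within Hamming distance $k$ of its output. This makes no error with probability at least
\[
\tfrac12(eKn/k)^{-k}\ge\exp\{-ne^{-(1-2\eps)J}\}.
\]

(iii) The lower bound is in Remark~\ref{rem:mean}. Put $\lambda=ne^{-(1-\eps)J}$ and $m_0=\lfloor n/C_0\rfloor$. For $\sigma\in\mathcal T_\delta$, Theorem~\ref{thm:upper} gives
\[
\E[s(\hat\sigma)\mid\sigma]\le\frac n{m_0}\E[\min(s(\hat\sigma),m_0)\mid\sigma]\le2C_0\sum_{m\ge1}\min\{1,(\lambda/m)^m\}\le8C_0\lambda .
\]
The other $\sigma$ contribute at most $2Kne^{-2\delta^2n}=o(\lambda)$. \qed

\section{Technical lemmas}\label{app:tech}

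\begin{lemma}\label{lem:basic}
Let $q(\theta)^2=\|\mu\theta\|^2+\gamma\sum_k\theta_k^2/\alpha_k$ for $\theta\in\R^K$. Under Assumption~\ref{ass:1}:
\begin{enumerate}
\item[(i)] $\Delta_{ab}=\sup\{\langle v_{ab},\mu\theta\rangle:q(\theta)\le1\}$;
\item[(ii)] $\Delta_{ab}^2\le\|v_{ab}\|^2\le\Delta_{ab}^2+C\gamma$;
\item[(iii)] $J_{ab}\asymp\Delta_{ab}^2+n\sum_kH^2(P_{ak},P_{bk})$;
\item[(iv)] for $0<x<1$, multiplying each $\alpha_k$ by a factor in $[1-x,1+x]$ multiplies $J_{ab}$ by a factor in the same interval.
\end{enumerate}
\end{lemma}
\begin{proof}
Maximizing a quadratic gives $\Delta_{ab}^2=\sup_\theta\{2\langle v_{ab},\mu\theta\rangle-q(\theta)^2\}$. This implies (i) and the first inequality in (ii). Taking $\theta=e_b-e_a$ gives the second. Since $\psi_{ab}$ is concave and nonnegative, $\psi_{ab}(1/2)\le J_{ab}\le2\psi_{ab}(1/2)$. Also $\sum_l\sqrt{P_{ak}(l)P_{bk}(l)}=1-H^2(P_{ak},P_{bk})/2\ge1/\eta$, which gives (iii). Part (iv) follows from (i) and \eqref{eq:psi}.
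\end{proof}

\begin{lemma}\label{lem:one}
Let $F_0,F_1$ be finite product measures. Suppose that each pair of corresponding factors consists either of discrete laws $p,q$ with $\sum_l\min(p(l),q(l))\ge1/\eta$, or of Gaussian laws with identity covariance. Suppose that $J\ge16$ and that $\psi(t):=-\log\int dF_0^{1-t}dF_1^t\le J$ on $(0,1)$. Then
\[
\int\min(dF_0,dF_1)\ge\exp(-J-CJ^{3/4}).
\]
\end{lemma}
\begin{proof}
Put $t_0=J^{-1/4}$, and let $t$ maximize $\psi$ on $[t_0,1-t_0]$. Under the tilted law $e^{\psi(t)}dF_0^{1-t}dF_1^t$, the variable $\Lambda=\log(dF_1/dF_0)$ is finite and has mean $-\psi'(t)$.

For $x\ge0$ we have $x^2e^{-t_0x}\lesssim t_0^{-2}(1-e^{-x/2})^2$. So, on the common support of a discrete pair,
\[
p^{1-t}q^t\log^2(q/p)\lesssim t_0^{-2}(\sqrt p-\sqrt q)^2 .
\]
The normalizing constant of that pair is at least $1/\eta$. A Gaussian pair contributes to $\operatorname{Var}\Lambda$ eight times its contribution to $\psi(1/2)$. Summing over the factors gives $\operatorname{Var}\Lambda\lesssim t_0^{-2}\psi(1/2)\le J^{3/2}$.

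Let $g(x)=\max\{tx,-(1-t)x\}$, which is $1$-Lipschitz. By Jensen's inequality,
\[
\int\min(dF_0,dF_1)=e^{-\psi(t)}\E e^{-g(\Lambda)}\ge\exp\big(-J-g(\E\Lambda)-\sqrt{\operatorname{Var}\Lambda}\big).
\]
If $\E\Lambda>0$, then $t=t_0$. Concavity and nonnegativity of $\psi$ give $\E\Lambda\le\psi(t_0)/(1-t_0)\le2J$, so $g(\E\Lambda)\le2J^{3/4}$. The case $\E\Lambda<0$ is symmetric, and $g(0)=0$.
\end{proof}

\begin{lemma}[Standard facts]\label{lem:std}
\leavevmode
\begin{enumerate}
\item[(i)] A $p\times q$ standard Gaussian matrix $G$ satisfies $\P\big(\||G|-\sqrt pI_q\|>\sqrt q+x\big)\le2e^{-x^2/2}$ for $x\ge0$.
\item[(ii)] Matrices of the same size satisfy $\||X|-|X'|\|_F\le\sqrt2\|X-X'\|_F$.
\item[(iii)] For every $W\in\R^{n\times n}$ there is a probability vector $\pi$ such that $|x^TWy|\le4\cut W\|x\|_\pi\|y\|_\pi$ for all $x,y$, where $\|x\|_\pi^2=\sum_i\pi_ix_i^2$.
\item[(iv)] Let $G$ be a $d\times n$ standard Gaussian matrix. For fixed $M\in\R^{d\times n}$ and $F\in\R^{n\times n}$ with $\|F\|<1/2$,
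\[
\log\E\exp\big\{\tr(G^TMF)+\tr((G^TG-dI)F)\big\}\le\frac{\|MF\|_F^2+d\|F\|_F^2+d\tr F^2}{2(1-2\|F\|)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the Gaussian singular value bound of \cite{DS}; its lower half is trivial when $p<q$. Part (ii) is the inequality of \cite{AY}. Part (iii) is the factorization form of Grothendieck's theorem \cite{Pi}, whose constant is below $2$, after averaging the two probability vectors that it provides.

For (iv), put $F_s=(F+F^T)/2$, so that $2\|F_s\|_F^2=\|F\|_F^2+\tr F^2$. A row $g$ of $G$, with corresponding row $b$ of $MF$, contributes
\[
\log\E e^{b^Tg+g^TF_sg-\tr F_s}=\tfrac12b^T(I-2F_s)^{-1}b-\tfrac12\log\det(I-2F_s)-\tr F_s .
\]
Apply $-\frac12\log(1-2x)-x\le x^2/(1-2|x|)$ to the eigenvalues of $F_s$, and sum over the $d$ rows.
\end{proof}

\end{document}
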